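# Merging of opinions with delayed observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two forecasters give probabilities for observations that are revealed after delays. The delays follow a known but otherwise arbitrary schedule. We determine exactly which sequences of forecasts allow both forecasters to survive all tests by betting. Their disagreement must split into a sub-Gaussian part and a remainder, each satisfying a packing condition. The criterion reduces to Kakutani's series when the number of pending forecasts is bounded, but in general it cannot be expressed through Hellinger distances. It extends Kakutani's dichotomy to dependent sequences. For forecasts that are not known in advance, we classify all schedules by the rates of merging that can be enforced along non-overlapping forecasts. There are three classes.

## 1 Introduction

Kakutani (1948) proved that two products of pairwise equivalent probability measures are equivalent if the series of squared Hellinger distances between the factors converges, and singular otherwise. Kabanov, Liptser and Shiryaev (1977) extended this to one-step conditional distributions. Such theorems express what Dawid (1984) called Jeffreys's law: two forecasters who both withstand the data must come to agree. Vovk (2007) gave the law a pointwise game-theoretic form. When the Hellinger series diverges, two gamblers can discredit at least one forecaster, with no assumptions about the source of the data.

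In these results each observation is seen before the next forecast is made. In forecasts of weather, inflation or survival, many forecasts are pending at once. Their outcomes may be strongly dependent, and the forecasts say nothing about this dependence.

A fixed lead time can be handled by interleaving one-step arguments, as in Henzi and Ziegel (2022). Vovk (2025) studies the law of large numbers for prediction several steps ahead. At the other extreme, Blackwell and Dubins (1962) and Vovk (2023) prove merging for continually revised forecasts of the whole future. We know of no earlier necessary and sufficient condition for general delays.

This paper gives such a condition for every known schedule of finite delays and every standard Borel observation space (Theorem 1). Delays may be unbounded, and observations may arrive out of order. The new phenomenon is that disagreements of different sizes about rare events supply almost orthogonal evidence, even when the forecasts overlap and the dependence is chosen adversarially. This effect saturates at the level that a single Gaussian signal can explain. Theorem 3 is a non-asymptotic version, and Corollary 1 is the measure-theoretic dichotomy.

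The gamblers' strategy in Theorem 1 depends on the sequence of forecasts. Theorem 2 shows that this is unavoidable unless the number of pending forecasts is bounded, and finds the rates of merging that can be enforced without such knowledge.

Several ingredients have precedents. When all observations are revealed together, the least informative joint experiment is the Blackwell supremum of the marginal ones (de Oliveira, Ishii and Lin, 2021). Fractional covers are a standard tool for partly dependent sums (Janson, 2004). Shared independent signals are used for lower bounds in online learning by Gatmiry and Schneider (2024). The main new step is the variance inequality across all sizes in Lemma 2.

## 2 A criterion of joint success

Let $\Omega$ be a standard Borel space with at least two points. A *schedule* is a sequence of integers $r_n\ge n$, known to all players. The observation $\omega_n$ is forecast at step $n$ and revealed at the end of step $r_n$. Its *window* is $J_n:=\{n,\dots,r_n\}$. The index $i$ below ranges over I and II.

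**Delayed competitive testing protocol**

**Players:** Reality, Forecaster I, Sceptic I, Forecaster II, Sceptic II

**Protocol:**

$\mathcal K^i_0:=1$.

FOR $n=1,2,\dots$:

- Forecaster $i$ announces a probability measure $P^i_n$ on $\Omega$.
- Sceptic $i$ announces a bounded measurable $g^i_n:\Omega\to[-\mathcal K^i_{n-1},\infty)$ with $\int g^i_n\,dP^i_n=0$.
- Reality announces $\omega_m$ for all $m$ with $r_m=n$.
- $\mathcal K^i_n:=1+\sum_{m:\,r_m\le n}g^i_m(\omega_m)+\sum_{m\le n<r_m}\inf g^i_m$.

END FOR

Pending bets are valued at their worst outcome, so a Sceptic never risks debt. He may divide his initial capital among countably many accounts and add their bets. His capital is then at least the sum of theirs. Strategies are assumed to be jointly measurable in the past observations and the argument of $g_n^i$, for each fixed sequence of forecasts.

Forecaster $i$ is *successful* if $\sup_n\mathcal K^i_n<\infty$. A property of the sequence of forecasts is a *Jeffreys's law* if the Sceptics have a joint strategy guaranteeing that it holds whenever both Forecasters are successful.

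For a nonnegative sequence $(a_n)$, define its *packing norm*
$$
\|a_n\|:=\sup\Big\{\sum_{n\in S}a_n:\ \text{the windows }J_n,\ n\in S,\text{ are pairwise disjoint}\Big\}.
$$
A nonnegative sequence $(w_t)$ *covers* $(a_n)$ if $w(J_n):=\sum_{t\in J_n}w_t\ge a_n$ for all $n$. The following duality is standard.

**Lemma 1.** *The norm $\|a_n\|$ is the minimum of $\sum_t w_t$ over all covers. In particular, $\|a_n\|<\infty$ implies $a_n\to0$.*

**Proof.** Every cover has total at least $\|a_n\|$. Let $F(t)$ be the supremum defining the norm, restricted to windows inside $[1,t]$. Then $F(r_n)\ge F(n-1)+a_n$, so $w_t:=F(t)-F(t-1)$ is a cover with total $\|a_n\|$. Finally, $a_n\le\sum_{t\ge n}w_t$. ∎

Put $M_n:=(P^{\rm I}_n+P^{\rm II}_n)/2$ and define the *score* $\xi_n:\Omega\to[-1,1]$ by
$$
dP^{\rm I}_n=(1+\xi_n)\,dM_n,\qquad dP^{\rm II}_n=(1-\xi_n)\,dM_n .
$$
Let
$$
p_n(x):=M_n\{|\xi_n|>x\},\qquad H_n:=\int\xi_n^2\,dM_n=\int_0^12x\,p_n(x)\,dx .
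$$
The Hellinger affinity $A_n:=\int\sqrt{1-\xi_n^2}\,dM_n$ satisfies $H_n/2\le1-A_n\le H_n$. Thus $H_n$ is the squared Hellinger distance up to a constant factor.

The *total disagreement* is
$$
\Lambda:=\inf_{(\sigma_n)}\left\{\|\sigma_n^2\|+\int_0^1x\,\Big\|\big(p_n(x)-e^{1-x^2/\sigma_n^2}\big)^+\Big\|\,dx\right\},\tag{1}
$$
where $\sigma_n\ge0$ and the exponential is read as $0$ when $\sigma_n=0$. The first term pays for a sub-Gaussian bound on the tails of the scores. The second pays for the excess over this bound, with the disjoint windows chosen separately for each size $x$.

**Theorem 1.** *Fix a schedule and a sequence of pairs of forecasts.*

1. *If $\Lambda=\infty$, the Sceptics have a joint strategy guaranteeing that at least one Forecaster is unsuccessful when this sequence is announced.*
2. *If $\Lambda<\infty$, Reality has a randomized strategy under which Forecasters announcing this sequence are both successful with probability one, whatever strategies the Sceptics use.*

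Hence a sequence of forecasts satisfies every Jeffreys's law if and only if $\Lambda<\infty$.

### 2.1 Special cases and examples

The *overlap* of a schedule is the supremum over $t$ of the number of windows containing $t$. Define the *rank* of a window recursively: every window has rank at least $1$, and it has rank at least $k+1$ if it contains two disjoint windows of rank at least $k$. Each rank is finite, and bounded overlap implies bounded ranks. If observations arrive in order, so that $r_1\le r_2\le\cdots$, all ranks equal $1$.

**Proposition 1.** *Always $\|H_n\|\le3\Lambda$. The condition $\Lambda<\infty$ is equivalent to:*

1. *$\sum_nH_n<\infty$, if the overlap is bounded;*
2. *$\int_0^1x\,\|p_n(x)\|\,dx<\infty$, if the ranks are bounded;*
3. *$\|H_n\|<\infty$, if $|\xi_n|\le c\sqrt{H_n}$ for some constant $c$ and all $n$.*

The last assumption holds when $\Omega$ is finite and the forecast probabilities stay away from zero. The proposition is proved in Sect. 5.

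**Example 1.** Hellinger distances do not determine the answer. Let $\Omega=\{0,1\}$. Batch $k\ge16$ consists of $\lfloor\log_4k\rfloor$ consecutive forecasts, all settled at the last step of the batch. In its $j$th forecast, the Forecasters give the outcome $1$ the probabilities
$$
\frac{4^j}{k\ln^2k}\,(1\pm2^{-j}).
$$
Throughout the batch $H_n\le2/(k\ln^2k)$, so $\|H_n\|<\infty$. However, the batch contributes at least $\frac38\lfloor\log_4k\rfloor/(k\ln^2k)$ to the integral in Part 2. Hence $\Lambda=\infty$. Now replace each pair by coins with probabilities $(1\pm x_n)/2$ at the same Hellinger distance. By Part 3, $\Lambda$ becomes finite.

**Example 2.** The sub-Gaussian term cannot be omitted. Let stage $k$ be a complete binary tree of nested windows with depths $0,\dots,k-1$. At depth $j$ use coins with $|\xi_n|=2^{-j/2}/k$. Then $\|H_n\|=\sum_kk^{-2}$, so $\Lambda<\infty$. But stage $k$ contributes at least $1/(4k)$ to $\int_0^1x\|p_n(x)\|\,dx$.

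**Remark.** Without delay, closeness to a successful Forecaster can be made to imply success (Vovk, 2007, Theorem 1a, Part 2). This already fails when binary observations are revealed in pairs. In pair $k$, let Forecaster I predict fair coins and let Forecaster II give the outcome $1$ probability $\frac12+\frac1{4k}$. Reality chooses whichever of $01$ and $10$ does not enrich Sceptic I. By staking half of his capital on $0$ in each forecast, Sceptic II multiplies it by $(1-\frac1{2k})^{-1}$ and becomes infinitely rich, although $\sum H_n<\infty$. This is why Part 2 of Theorem 1 concerns Reality.

### 2.2 Forecasts that are not known in advance

A *gauge* is a nondecreasing function $\psi:[0,1]\to[0,\infty)$ that vanishes exactly at $0$. Consider the property
$$
\|\psi(H_n)\|<\infty.\tag{2}
$$

**Theorem 2.** *For every schedule, $H_n\to0$ is a Jeffreys's law. For a gauge $\psi$:*

1. *If the overlap is bounded, (2) is a Jeffreys's law if and only if $\psi(h)=O(h)$.*
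2. *If the overlap is unbounded and the ranks are bounded, (2) is a Jeffreys's law if and only if $\int_0^1\psi(h)h^{-2}\,dh<\infty$.*
3. *If the ranks are unbounded, (2) is never a Jeffreys's law.*

Together with Proposition 1, this shows that $\Lambda<\infty$ is itself a Jeffreys's law exactly when the overlap is bounded. The loss in Part 2 disappears when rare events are excluded.

**Proposition 2.** *Suppose the ranks are bounded, and let $c\ge1$. The Sceptics can guarantee that $\Lambda<\infty$ on every play in which both Forecasters are successful and $|\xi_n|\le c\sqrt{H_n}$ for all $n$.*

## 3 Non-asymptotic version

In this section the forecasts are fixed. Let $\mathcal F_t:=\sigma(\omega_m:r_m\le t)$. A probability measure $\mathbb P^i$ on $\Omega^\infty$ is *admissible* for Forecaster $i$ if, for every $n$, the conditional distribution of $\omega_n$ given $\mathcal F_{n-1}$ is $P^i_n$. As in Vovk (2007), $D^{[0]}:=-4\ln A$, where $A$ is the Hellinger affinity of the two measures.

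**Theorem 3.** *There are absolute constants $C,h_0>0$ with the following properties.*

1. *Every admissible pair satisfies $D^{[0]}(\mathbb P^{\rm I}\,\|\,\mathbb P^{\rm II})\ge\Lambda/C$. For each $\lambda<\Lambda$, the Sceptics have a joint strategy that bets during finitely many steps and, after settlement, guarantees*
$$\max(\mathcal K^{\rm I},\mathcal K^{\rm II})\ge e^{\lambda/C-2}.$$
2. *If $H_n\le h_0$ for all $n$, some admissible pair satisfies $D^{[0]}(\mathbb P^{\rm I}\,\|\,\mathbb P^{\rm II})\le C\Lambda$, and no strategy of this kind guarantees more than $4e^{C\Lambda}$.*

The constants are not optimized. The strategies in Part 1 are solutions of finite linear programs.

### 3.1 A variance inequality for overlapping bets

Consider any filtration $(\mathcal F_t)$ and a finite set $\mathcal A$ of *items*. Item $a$ has a window $J_a=\{n_a,\dots,r_a\}$, a *size* $x_a\in\{\frac12,\frac14,\dots\}$, a number $p_a\in(0,1]$ and a weight $y_a\ge0$. It also has an $\mathcal F_{r_a}$-measurable variable $Z_a$ such that
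$$
|Z_a|\le1,\qquad \mathbb E(Z_a\mid\mathcal F_{n_a-1})=0,\qquad \mathbb E(|Z_a|\mid\mathcal F_{n_a-1})\le p_a .
$$
Write $\ell_a:=\ln(e/p_a)$ and $v_a:=y_ap_ax_a^2$. For $S\subseteq\mathcal A$, put
$$
W_S:=\sum_{a\in S}y_ax_aZ_a,\qquad V_S:=\sum_{a\in S}v_a .
$$

**Lemma 2.** *Suppose that, for every step $t$ and size $x$,*
$$
\sum_{a:\ t\in J_a,\ x_a=x}y_a\le1\tag{3}
$$
*and*
$$
\sum_{a:\ t\in J_a}y_ap_a\ell_a\le\frac1{80}.\tag{4}
$$
*Then $\mathbb EW_{\mathcal A}^2\le156V_{\mathcal A}$ and, for all $b\ge\frac12$,*
$$
\mathbb E\exp\frac{|W_{\mathcal A}|}{10b}\le\exp\Big(2+\frac{312V_{\mathcal A}}{b^2}\Big).
$$

**Proof.** Let $\Gamma$ be the least constant such that $\mathbb E(W_S^2\mid\mathcal F_s)\le\Gamma V_S$ almost surely whenever all windows of $S$ start after $s$. Since $y_a\le1$, the Cauchy–Schwarz inequality gives $\Gamma\le|\mathcal A|$. We derive an exponential bound in terms of $\Gamma$ and then use it to bound $\Gamma$.

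*Step 1: the exponential bound.* Let $b>0$. Suppose all items of $S$ have size at most $b$ and start after $s$. We claim that
$$
\mathbb E\Big(\exp\frac{|W_S|}{10b}\,\Big|\,\mathcal F_s\Big)\le\exp\Big(2+\frac{2\Gamma V_S}{b^2}\Big).\tag{5}
$$
By (3), the items of $S$ whose windows contain a given step have $\sum y_ax_a\le2b$.

First suppose $\Gamma V_S\le b^2$. We use a stopping argument of John–Nirenberg type (John and Nirenberg, 1961). Let $W_S(t)$ be the contribution of the items with $r_a\le t$. It differs from $\mathbb E(W_S\mid\mathcal F_t)$ by at most $2b$. Let $\tau$ be the first $t$ with $|W_S(t)|>4b$. The maximal inequality for martingales gives $\mathbb P(\tau<\infty\mid\mathcal F_s)\le\frac14$.

If $\tau=\infty$, then $|W_S|\le4b$. If $\tau=t$, then $|W_S|\le6b+|W_{S'}|$, where $S'$ consists of the items of $S$ starting after $t$. Let $\Phi<\infty$ be the largest essential supremum of the left side of (5) over all $(S,s)$ in the present case. Then
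$$
\Phi\le e^{0.4}+\tfrac14e^{0.6}\Phi,
$$
so $\Phi\le3$.

For general $S$, put $t_0:=s$. Let $t_k$ be the first $t$ for which the items of $S$ with windows inside $(t_{k-1},t]$ have $\Gamma\sum v_a>b^2$. This defines $m\le\Gamma V_S/b^2$ cut points. Items whose windows contain a cut point contribute at most $2bm$ to $|W_S|$. The others form $m+1$ successive groups, to each of which the first case applies. Successive conditioning bounds the left side of (5) by $3^{m+1}e^{m/5}\le e^{2+2m}$. This proves (5).

Now let $|Z|\le1$ and $\mathbb E(|Z|\mid\mathcal F_s)\le p$, where $0<p\le1$. Apply the inequality $|Z|X\le|Z|k+e^{X-k}$ with $X=|W_S|/(10b)$ and $k=\ln(1/p)+2+2\Gamma V_S/b^2$. By (5),
$$
\mathbb E(|ZW_S|\mid\mathcal F_s)\le30\,pb\ln\frac ep+\frac{20\,p\,\Gamma V_S}{b}.\tag{6}
$$

*Step 2: items of one size.* Of two intersecting windows, one contains the first step of the other. So, for any set of items of one size, (3) gives
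$$
\sum_{a,a':\ J_a\cap J_{a'}\ne\emptyset}y_ay_{a'}|Z_aZ_{a'}|\le2\sum_ay_a|Z_a| .\tag{7}
$$
Suppose all items of $S$ have size $x$ and start after $s$. Put $N:=\sum_{a\in S}y_a|Z_a|$. By (7), the part of $N^2$ coming from pairs of disjoint windows is at least $N(N-2)^+$, which is at least $((N-2)^+)^2$. Its conditional expectation given $\mathcal F_s$ is at most $(V_S/x^2)^2$. For $Z$ as in (6), the Cauchy–Schwarz inequality now gives
$$
\mathbb E(|ZW_S|\mid\mathcal F_s)\le x\,\mathbb E\big(|Z|\,(2+(N-2)^+)\mid\mathcal F_s\big)\le2px+\frac{\sqrt p\,V_S}{x}.\tag{8}
$$

*Step 3: bounding $\Gamma$.* Expand $\mathbb E(W_S^2\mid\mathcal F_s)$ for an arbitrary $S$ starting after $s$. Pairs with disjoint windows contribute zero. By (7), pairs of equal size contribute at most $2V_S$. What remains is twice the sum, over $a\in S$, of the cross terms between $a$ and the smaller items of $S$ whose windows meet $J_a$. Divide these smaller items into three groups.

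(a) Items whose windows contain an endpoint of $J_a$ have $\sum y_{a'}x_{a'}\le2x_a$. They contribute at most $2v_a$.

(b) Let $S_a$ consist of the other items of size at most $x_a/\ell_a$. Their windows lie inside $J_a$. Conditioning on $\mathcal F_{n_a-1}$ and using (6) with $b=x_a/\ell_a$, we bound their contribution by
$$
30v_a+20\,\Gamma\,y_ap_a\ell_a\,V_{S_a}.
$$
By (4), $\sum_ay_ap_a\ell_aV_{S_a}\le V_S/80$.

(c) The remaining items have windows inside $J_a$ and sizes $\rho x_a$, where $\rho$ is a power of $\frac12$ and $1/\ell_a<\rho\le\frac12$. Let $S_{a,\rho}$ consist of those of size $\rho x_a$. Since $\ell_a^2\sqrt{p_a}\le4$, we have $\sqrt{p_a}/\rho\le4\rho$. By (8), the contribution of $S_{a,\rho}$ is at most
$$
2\rho v_a+4\rho\,y_aV_{S_{a,\rho}} .
$$
For each $\rho$, (3) gives $\sum_ay_aV_{S_{a,\rho}}\le V_S$. The sum over $a$ and $\rho$ is therefore at most $6V_S$.

Altogether,
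$$
\Gamma\le2+2\big(2+30+\Gamma/4+6\big)=78+\Gamma/2 .
$$
Hence $\Gamma\le156$, and (5) gives the second assertion. ∎

### 3.2 Proof of Part 1 of Theorem 3

*Choice of weights.* Take as items the pairs $a=(n,j)$ with $j\ge1$ and $p_a:=p_n(2^{-j})>0$. Put $J_a:=J_n$ and $x_a:=2^{-j}$. For a finite set of items, maximize $V:=\sum y_ap_ax_a^2$ over $y\ge0$, subject to (3) and to (4) with right side $1$. The dual program minimizes
$$
\sum_t\gamma_t+\sum_j4^{-j}\sum_tw_{j,t}
$$
over nonnegative variables satisfying, for each item $a=(n,j)$,
$$
p_a\ell_a\,\gamma(J_n)+x_a^2\,w_j(J_n)\ge p_ax_a^2.\tag{9}
$$

Suppose that all these finite programs have value at most $v<\infty$. Each constraint involves finitely many variables. A diagonal argument and Fatou's lemma therefore give a solution of (9) for all items, with cost at most $v$.

Set $\sigma_n^2:=8\gamma(J_n)$ and let $x\in[x_a,2x_a)$. By (9), either $\ell_a\gamma(J_n)\ge x_a^2/2$ or $w_j(J_n)\ge p_a/2$. In the first case $e^{1-x^2/\sigma_n^2}\ge e^{1-\ell_a}=p_a\ge p_n(x)$. So in both cases
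$$
\big(p_n(x)-e^{1-x^2/\sigma_n^2}\big)^+\le2w_j(J_n).
$$
Substitution in (1) gives $\Lambda\le8v$.

Consequently, for $0<\lambda<\Lambda$, some finite program has value at least $\lambda/8$. Dividing its solution by $80$, we obtain weights satisfying (3) and (4) with $V\ge\lambda/640$. (For $\lambda\le0$ the Sceptics need not bet.)

*The test.* Put $s_a:=\operatorname{sign}(\xi_n)\,\mathbf 1\{|\xi_n|>x_a\}$ and
$$
T:=\sum_{a=(n,j)}y_ax_as_a(\omega_n).
$$
The means $\mu^i$ of $T$ under admissible measures depend only on the forecasts, and $\mu^{\rm I}-\mu^{\rm II}\ge2V$. Since $P^i_n\le2M_n$, Lemma 2 applies under $\mathbb P^i$ to $Z_a:=(s_a(\omega_n)-\int s_a\,dP^i_n)/4$. Taking $b$ to be a sufficiently large constant, we get
$$
\operatorname{Var}^iT\le2496V,\qquad \mathbb P^i\{|T-\mu^i|\ge V\}\le\delta:=e^{2-cV}\tag{10}
$$
with an absolute $c>0$. Thus $E:=\{T\le(\mu^{\rm I}+\mu^{\rm II})/2\}$ satisfies $\mathbb P^{\rm I}(E)\le\delta$ and $\mathbb P^{\rm II}(E^c)\le\delta$ for all admissible measures.

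Let $H$ and $A$ be the mean squared score and the affinity of an admissible pair, and put $\Delta:=\mu^{\rm I}-\mu^{\rm II}$. The Cauchy–Schwarz inequality under the average of the two measures gives $\Delta^2\le4H(2496V+\Delta^2/4)$. Hence
$$
D^{[0]}\ge2H\ge\frac{2V}{2496+V}.
$$
We also have
$$
A^2\le2\,(\mathbb P^{\rm I}\wedge\mathbb P^{\rm II})(\Omega^\infty),\tag{11}
$$
and the right side is at most $4\delta$. Using the first bound for bounded $V$ and the second for large $V$, we see that $D^{[0]}$ is at least an absolute positive multiple of $V$. Letting $\lambda\uparrow\Lambda$ proves the first assertion.

*The strategies.* Only finitely many observations enter $T$. Replace each by its cell in the finite partition generated by the corresponding functions $s_a$. The proof of (10) applies to all admissible measures on the resulting finite space.

For Forecaster I these measures are defined by linear equations, one for each $n$, each cell and each history revealed before step $n$. The product measure is a solution. Linear programming duality, applied to the maximum of $\mathbb P^{\rm I}(E)$, gives functions $g_n$, each depending on the history revealed before step $n$, such that
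$$
\int g_n\,dP^{\rm I}_n=0,\qquad \delta+\sum_ng_n(\omega_n)\ge\mathbf 1_E\quad\text{on every play}.
$$

These bets are allowed with initial capital $\delta$. To see this, stop at any moment, give each pending bet its worst outcome, and then successively give every later bet an outcome with nonpositive payoff. The displayed inequality shows that the capital at that moment is nonnegative.

After rescaling, Sceptic I ends with at least $1/\delta$ on $E$. In the same way, Sceptic II ends with at least $1/\delta$ on $E^c$. ∎

### 3.3 Proof of Part 2 of Theorem 3

We use the following case of the theorem of Blackwell (1953). Let two pairs of probability measures on standard Borel spaces have scores $\zeta$ and $\xi$, each distributed under the average of its pair. If $\mathbb E\varphi(\xi)\le\mathbb E\varphi(\zeta)$ for all continuous convex $\varphi$, then a single Markov kernel maps the first pair to the second. Since scores have mean zero, it suffices to check $\varphi(z)=(\pm z-x)^+$ for $x\in[0,1]$.

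We construct independent hidden signals and generate $\omega_n$ from the signals in its window. We may assume $0<\Lambda<\infty$, since $\Lambda=0$ forces identical forecasts by (12) below. Choose $(\sigma_n)$ giving a value at most $2\Lambda$ in (1), and write $q_n(x):=(p_n(x)-e^{1-x^2/\sigma_n^2})^+$. For any choice of $(\sigma_n)$ we have $H_n\le e\sigma_n^2+2\int_0^1xq_n(x)\,dx$, so
$$
\|H_n\|\le3\Lambda.\tag{12}
$$

*The signals.* For $j\ge1$, choose by averaging points $u_j\in(2^{-j-1},2^{-j})$ such that $\sum_j4^{-j}\|q_n(u_j)\|\le6\Lambda$. Put $u_0:=1/200$ and $h_0:=u_0^2/64$. Take minimal covers $\gamma$ of $(\sigma_n^2)$, $w_j$ of $(q_n(u_j))$ for $j\ge1$, and $w_0$ of $(32p_n(u_0))$. Since $32p_n(u_0)\le32H_n/u_0^2\le\frac12$, we may assume $w_{0,t}\le\frac12$.

A *sign of strength* $v\in[0,\infty]$ equals $+1$ with probability $1/(1+e^{-v})$ under hypothesis I, and equals $-1$ with that probability under hypothesis II. The strength may be random. It is then observed, and has the same distribution under both hypotheses. At each step $t$ generate the following independent signals:

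- a normal variable with variance $G_t:=1200^2\gamma_t$ and mean $G_t/2$ under I, $-G_t/2$ under II;
- for each $j\ge1$, a sign of class $j$, whose strength is $600\cdot2^{-j}$ with probability $\min(1,w_{j,t})$ and $0$ otherwise;
- a sign of class $0$, whose strength is drawn from $\nu_t$ with probability $w_{0,t}$ and is $0$ otherwise.

Here $\nu_t$ is the distribution of a maximum of independent variables, one for each $n\le t$ with $p_n(u_0)>0$. The $n$th variable is distributed as $2\operatorname{artanh}|\xi_n|$ under $M_n$ conditioned on $|\xi_n|>u_0$. An empty maximum is $0$.

The normal signal has affinity $e^{-G_t/8}$. A sign of strength $v$ has affinity $1/\cosh(v/2)\ge e^{-v^2/8}$. By Jensen's inequality and (12), the affinity $A_*$ of all signals together satisfies
$$
-\ln A_*\le\frac18\sum_tG_t+\frac{600^2}{8}\sum_{j\ge1}4^{-j}\sum_tw_{j,t}+2\sum_tw_{0,t}\le C\Lambda/4\tag{13}
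$$
for an absolute $C$.

*Comparison in one window.* Fix $n$. Let $L$ be the log-likelihood ratio of the signals in $J_n$. Their score is $\zeta=\tanh(L/2)$. Let $R(u)$ be the probability of $|\zeta|>u$ under the average of the two hypotheses.

Negating all normal variables and signs interchanges the hypotheses. So $\zeta$ is symmetric under their average, and $R(u)$ is at least the probability of $\zeta>u$ under I. For the same reason, the log-likelihood ratio of any set of signals is nonnegative with probability at least $\frac12$ under I, also conditionally on the strengths. It follows that, given the strengths, $L$ is at least any chosen one of them with probability at least $\frac14$ under I.

Let $0<u\le u_0$, and take $j$ with $2^{-j}\le u<2^{1-j}$. The event $L\ge300u$ implies $\zeta>100u$. Some sign of class $j$ in $J_n$ has positive strength with probability at least $q_n(u_j)/2$. Hence
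$$
R(100u)\ge q_n(u_j)/8 .
$$
The sum of the normal signals is their log-likelihood ratio. Under I it has nonnegative mean and variance at least $(1200\sigma_n)^2$. The standard normal tail at $z\ge0$ is at least $e^{-z^2}/3$, so
$$
R(100u)\ge\tfrac16e^{-u^2/(16\sigma_n^2)} .
$$
Since $u/4<u_j\le u$, these two bounds give
$$
p_n(u)\le p_n(u_j)\le e^{1-u^2/(16\sigma_n^2)}+q_n(u_j)\le25R(100u).\tag{14}
$$

Now let $u_0\le u<1$, and suppose $p_n(u_0)>0$. With probability at least $16p_n(u_0)$, some strength of class $0$ in $J_n$ is drawn from its $\nu_t$. The first such strength exceeds $2\operatorname{artanh}u$ with conditional probability at least $p_n(u)/p_n(u_0)$. Thus
$$
p_n(u)\le R(u)/4,\tag{15}
$$
which is also true when $p_n(u_0)=0$.

Integrating (14) and (15), we obtain for all $x\in[0,1]$
$$
\mathbb E(\pm\xi_n-x)^+\le\int_x^1p_n(u)\,du\le\frac12\int_x^1R(u)\,du=\mathbb E(\pm\zeta-x)^+ .
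$$
Blackwell's theorem gives a kernel that turns the signals in $J_n$ into an observation $\omega_n$ with distribution $P^i_n$ under hypothesis $i$.

*Conclusion.* Apply these kernels with independent auxiliary randomness. Observations revealed before step $n$ use only signals preceding $J_n$, so they are jointly independent of $\omega_n$. The resulting measures are therefore admissible. Kernels do not decrease affinity, so (13) gives $D^{[0]}\le C\Lambda$.

Finally, each Sceptic's settled capital has mean $1$ under his Forecaster's admissible measure. If the larger of the two capitals is always at least $k$, then $k\,(\mathbb P^{\rm I}\wedge\mathbb P^{\rm II})(\Omega^\infty)\le2$. By (11), $k\le4/A^2\le4e^{C\Lambda}$. ∎

## 4 Proof of Theorem 1

Suppose $\Lambda=\infty$. Disregarding one pair of forecasts reduces $\Lambda$ by at most $\frac12$, so every tail of the sequence has infinite total disagreement. The Sceptics play in stages, starting each after all earlier bets are settled. In stage $k$ each invests $2^{-k}$ in the strategy of Part 1 of Theorem 3, with $\lambda$ so large that one of them ends the stage with at least $k$. One of the two capitals is then unbounded.

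Suppose $\Lambda<\infty$. By (12) and Lemma 1, there is $n_0$ such that $H_n\le h_0$ for $n>n_0$. Reality fixes $\omega_1,\dots,\omega_{n_0}$ arbitrarily. For the other observations, Part 2 of Theorem 3 gives admissible measures $\mathbb P^{\rm I}$ and $\mathbb P^{\rm II}$ with positive affinity. Under $\mathbb P^i$, put
$$
X_n:=1+\sum_{m\le n_0}g^i_m(\omega_m)+\sum_{n_0<m\le n}\mathbb E^i\big(g^i_m(\omega_m)\mid\mathcal F_n\big),\qquad n\ge n_0 .
$$
The first sum is a finite constant, and $X_n\ge\mathcal K^i_n\ge0$ almost surely. Each $g^i_n(\omega_n)$ with $n>n_0$ is integrable, by induction, because it is at least $-X_{n-1}$ and has conditional mean zero.

Thus $X_n$ is a nonnegative martingale, and Forecaster $i$ is successful $\mathbb P^i$-almost surely. Reality draws the observations from the normalized measure $\mathbb P^{\rm I}\wedge\mathbb P^{\rm II}$, which is absolutely continuous with respect to both. ∎

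## 5 Proof of Theorem 2 and Propositions 1 and 2

The next lemma is a form of a known fact about subcolouring interval graphs (Gandhi, Greening, Pemmaraju and Raman, 2010).

**Lemma 3.** *If all ranks are at most $k$, the indices can be partitioned into finite blocks, arranged in $3k$ sequences. In each sequence, all windows of a block end before the next block starts. For all nonnegative $(a_n)$,*
$$
\frac1{3k}\sum_B\max_{n\in B}a_n\le\|a_n\|\le2\sum_B\max_{n\in B}a_n .
$$

**Proof.** Consider the windows of one rank. None contains two disjoint others. Let $I_1$ be the first, and let $I_{m+1}$ be the first that starts after $I_m$ ends. Block $m$ consists of the windows starting in $I_m$.

A block cannot have three disjoint windows, since the first two would lie in $I_m$. A window of block $m$ ends before $I_{m+2}$ ends, since otherwise it would contain both $I_{m+1}$ and $I_{m+2}$. Arranging the blocks by rank and by $m\bmod3$ gives all the assertions. ∎

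**Proof of Proposition 1.** The first assertion is (12). If the overlap is $m$, Lemma 1 gives $\sum H_n\le m\|H_n\|$, while the choice $\sigma_n=0$ gives $\Lambda\le\frac12\sum H_n$. This proves Part 1. Part 2 follows from Lemma 3, because
$$
\int_0^1x\,\big\|e^{1-x^2/\sigma_n^2}\big\|\,dx\le e\sum_B\max_{n\in B}\sigma_n^2\le3ek\,\|\sigma_n^2\| .
$$
For Part 3 take $\sigma_n^2=c^2H_n$. ∎

### 5.1 Strategies for the Sceptics

We use a bounded variant of the square-root strategies of Vovk (2007):
$$
f^{\rm I}_n:=1+\frac{H_n}8-\frac{\xi_n}4+\frac{\xi_n^2}{16},\qquad
f^{\rm II}_n:=1+\frac{H_n}8+\frac{\xi_n}4+\frac{\xi_n^2}{16}.
$$
We have $\int\xi_n\,dP^{\rm I}_n=H_n=-\int\xi_n\,dP^{\rm II}_n$ and $\int\xi_n^2\,dP^i_n\le2H_n$. Hence $\int f^i_n\,dP^i_n\le1$. Also $f^i_n\ge\frac34$ and $f^{\rm I}_nf^{\rm II}_n\ge1+H_n/4\ge e^{H_n/5}$.

Let each Sceptic run an account that bets its capital times $f^i_n-\int f^i_n\,dP^i_n$ on a common sequence of disjoint windows. With unit initial capitals, the product of the two accounts is at all times at least
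$$
\frac9{16}\exp\Big(\frac15\sum_{\text{settled bets}}H_n\Big).\tag{16}
$$

To force $H_n\to0$, let account $j$ bet whenever $H_n>2^{-j}$ and it has no pending bet.

If the overlap is $m$, the windows split greedily into $m$ sequences of disjoint windows. One account for each sequence forces $\sum H_n<\infty$. This proves sufficiency in Part 1 of Theorem 2.

For sufficiency in Part 2, the integral condition gives $Q:=\sum_{j\ge1}2^j\psi(2^{1-j})<\infty$. For each sequence in Lemma 3 and each $j$, open an account with capital $2^j\psi(2^{1-j})/(3kQ)$. In each block of its sequence, this account bets on the first $n$ with $H_n>2^{-j}$, if there is one. Let $N_j$ count the settled bets of the accounts with index $j$. By (16) and the concavity of the logarithm,
$$
\ln\mathcal K^{\rm I}+\ln\mathcal K^{\rm II}\ge\ln\frac9{16}+\frac1{15kQ}\sum_j\psi(2^{1-j})N_j .
$$
The last sum increases to a limit of at least $\sum_B\max_{n\in B}\psi(H_n)\ge\frac12\|\psi(H_n)\|$. This forces (2).

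**Proof of Proposition 2.** Use one account for each sequence in Lemma 3. Within a block, select $n$ when $H_n$ is positive and more than twice every previously selected value. At each selected step, the Sceptics bet $\eta(H_n\mp\xi_n)$ times their account's capital at the start of the block, where $\eta:=1/(16c^2)$.

Let $h$ be the last selected value, so that $h\ge\frac12\max_BH_n$. Over the selected steps, $\sum\sup|\xi_n|\le4c\sqrt h$. Thus at most a quarter of each account is at risk. The block multiplies the product of the two accounts by at least
$$
(1+\eta h)^2-16\eta^2c^2h\ge1+\eta h .
$$
Bounded capitals therefore imply $\|H_n\|<\infty$, and Proposition 1 applies. ∎

### 5.2 Strategies against the Sceptics

For necessity in Part 1, suppose $\psi(h)\ne O(h)$. Choose $h_j\in(0,1)$ with $\psi(h_j)\ge2^jh_j$. Take coins with $H_n=h_j$, repeated $\lceil1/\psi(h_j)\rceil$ times. Then $\sum H_n<\infty$ and $\|\psi(H_n)\|=\infty$. By Theorem 1, both Forecasters can be successful.

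The other two constructions are in the spirit of lower bounds for online interval scheduling (Lipton and Tomkins, 1994). Denote two points of $\Omega$ by $0$ and $1$. Reality always announces $0$, and Forecaster I always gives it probability one. He is therefore successful. Forecaster II agrees with him except at selected steps, where he moves probability $p\le\frac12$ to the outcome $1$. At such a step $H_n\ge p/2$.

Sceptic II can gain only at selected steps. Call $y:=g_n^{\rm II}(0)^+/p$ his *stake*. He gains at most $py$, and $\inf g^{\rm II}_n\le-y/2$. So his pending stakes never total more than twice his *settled wealth*, defined as $1$ plus his settled gains. We work in rounds, each beginning after all previously selected windows have ended. Let $K$ be the settled wealth at the beginning of a round.

*Necessity in Part 2.* Suppose the integral diverges, and put $\psi_j:=\psi(2^{-j-1})$. In stage $m$, choose $b$ with $\sum_{j=1}^b2^j\psi_j\ge4\cdot2^m$. A round uses $b$ windows sharing a common step. These exist arbitrarily late because the overlap is unbounded.

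Forecaster II announces $p=2^{-b},2^{-b+1},\dots$ in these windows, in order. Let $y_j$ be the stake at $p=2^{-j}$, and put $U_j:=\sum_{l=j}^by_l2^{-l}$. He stops disagreeing as soon as
$$
U_j\le2^{-m}\psi_jK .
$$
This must happen. Otherwise all $b$ stakes would be pending together, and
$$
4K<\sum_j2^jU_j\le2\sum_jy_j\le4K .
$$
The round multiplies the settled wealth by at most $1+2^{-m}\psi_j$, and its last selected window has $\psi(H_n)\ge\psi_j$.

Repeat rounds until these values $\psi_j$ sum to at least $1$. Finitely many rounds suffice, since $\psi_j\ge\psi_b>0$. The stage adds at least $1$ to $\|\psi(H_n)\|$ and multiplies the wealth by at most $\exp(2^{-m}(1+\psi(1)))$. Hence both Forecasters are successful and (2) fails.

*Part 3.* In round $m$, put $p:=2^{-m-3}$ and choose $k$ with $k\psi(p/2)\ge2$. Start with a *current* window of rank at least $k+1$. Such windows exist arbitrarily late. Repeat the following move $k$ times.

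The current window contains two disjoint windows whose ranks are smaller by at most one. Forecaster II announces $p$ in the earlier one. Call the resulting stake *heavy* if it exceeds $8K/k$, and *light* otherwise. After a heavy stake the earlier window becomes current. After a light stake the later one does.

The light stakes total at most $8K$ and gain at most $8pK\le K$. The heavy stakes lie in nested windows, so they are all pending when the last of them is placed. They therefore total at most $4K$, and fewer than $k/2$ stakes are heavy.

The windows of the light stakes are pairwise disjoint. So the round adds at least $(k/2)\psi(p/2)\ge1$ to $\|\psi(H_n)\|$, while it multiplies the wealth by at most $1+12p$. Again both Forecasters are successful and (2) fails. ∎

## 6 A criterion of equivalence and singularity

**Corollary 1.** *Fix a schedule and forecasts such that $P^{\rm I}_n$ and $P^{\rm II}_n$ are equivalent for each $n$.*

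1. *If $\Lambda=\infty$, every admissible pair of measures is mutually singular.*
2. *If $\Lambda<\infty$, some admissible pair is equivalent. It can be chosen so that, under each measure, two groups of observations are independent whenever the unions of their windows are disjoint.*

**Proof.** In the first case, Theorem 3 shows that the affinity is zero.

In the second case, take $n_0$ as in Sect. 4. Generate the first $n_0$ observations independently of each other and of everything else. Generate the rest by the construction of Sect. 3.3. Since $|\xi_n|<1$ almost surely, all strengths are finite, so the two distributions of each signal are equivalent. By (13) and Kakutani's theorem, the two distributions of the whole family of signals are equivalent. Applying the same kernels preserves equivalence, and the independence property is immediate from the construction. ∎

Any measure with the prescribed marginals and this independence property is admissible. The corollary therefore also tells us exactly when the marginals alone force two such sequences to be singular, even if the range of dependence is unbounded. When $r_n=n$ for all $n$, the only admissible measures are the products, and the statement is Kakutani's dichotomy.
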